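# Exponential Lower Bounds and Global Rates for Semismooth Newton Methods for Sums of Euclidean Norms and Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case iteration count of semismooth Newton methods. Fix a locally Lipschitz complementarity function that bounds the natural residual, is strongly semismooth at the origin, and has no zero generalized gradient there. For all large $n$ we construct a nondegenerate linear program with $O(n)$ variables and the following property. Every method that starts at the origin, and keeps the residual and its linearization below $2^n$ times the initial residual, needs more than $2^{n-3}$ iterations to reduce the residual by a constant factor. The same holds for the Fischer–Burmeister equation of a linearly constrained sum of Euclidean norms.

We also prove upper bounds for the Fischer–Burmeister equation, from explicit starting points and without nondegeneracy. On solvable monotone linear complementarity problems, Newton's method with a Goldstein line search has global rate $O(1/k)$, and no monotone choice of step sizes in $(0,1]$ improves this order. Newton's method with moving targets has rate $O(1/k^2)$, on these problems and on feasible sums of norms with full-rank data. For linear complementarity problems this rate is optimal, up to logarithmic factors, among methods that keep the residual and its linearization within a constant multiple of the initial residual.

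**Key Words.** sum of norms, linear complementarity, semismooth equation, Fischer–Burmeister function, iteration complexity

**AMS subject classifications.** 90C33, 90C60, 65H10.

## 1 Introduction

This paper concerns two problems. The first is the linearly constrained sum of Euclidean norms

$$\min\ \sum_{i=1}^m\|a_i-A_i^Tx\|\qquad\text{s.t.}\quad B_e^Tx=b_e,\quad B^Tx\ge b, \tag{1.1}$$

where $a_i\in\Re^d$. We put $A=[A_1,\dots,A_m]$ and $a=(a_1;\dots;a_m)$. The second is the monotone linear complementarity problem (LCP)

$$z\ge0,\qquad w=Mz+f\ge0,\qquad z^Tw=0, \tag{1.2}$$

where $M\in\Re^{N\times N}$ is positive semidefinite but need not be symmetric. Linear programs and convex quadratic programs can be written in the form (1.2).

An *NCP function* is a function $\varphi:\Re^2\to\Re$ whose zeros are the pairs with $p\ge0$, $q\ge0$, $pq=0$. The best known is the Fischer–Burmeister function [9]

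$$\psi(p,q)=\sqrt{p^2+q^2}-p-q .$$

An NCP function turns (1.2), and the optimality conditions of (1.1), into an equation $\Phi(u)=0$. The semismooth Newton method [17, 19] is then applied, usually with a line search on $\|\Phi\|^2$ [7, 10].

The attraction of this approach is quadratic convergence without strict complementarity. For sums of norms, the quadratic rates in [16, 20] need strict complementarity. Zhou, Toh and Sun [26] removed that assumption with two methods, one of them a damped Newton method for the Fischer–Burmeister equation. For that method they left open when the iterates are bounded, and when a stationary point of the merit function is a solution.

Much less is known about the number of iterations that precede the quadratic phase. Interior-point methods have polynomial bounds [14, 24]. For smoothing methods there are bounds polynomial in $1/\varepsilon$ [11], and polynomial bounds for variants that follow a central path [6, 23]. Global rates are also known for a regularized semismooth Newton method for minimization [2]. On the negative side, for $\varphi=\min$, the undamped method can cycle on P-matrix problems [3], and the Harker–Pang line search can take as many iterations as there are variables [8]. To our knowledge, it has remained open whether the Fischer–Burmeister Newton method is polynomial, even for linear programming.

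We show that it is not, and we determine its global rate.

1. **Exponential lower bounds** (Theorems 4.1 and 4.2). Let $\varphi$ be a locally Lipschitz NCP function that bounds the natural residual, is strongly semismooth at $0$, and satisfies $0\notin\partial\varphi(0)$. The last two conditions are the ones behind quadratic convergence without strict complementarity. For large $n$ there is a linear program with $O(n)$ variables and matrix entries in $\{0,\pm1,\pm2\}$ on which more than $2^{n-3}$ iterations are needed from the origin. This holds for every method that keeps the residual and its linearization below $2^n\|\Phi(0)\|$, which includes the usual line-search and trust-region methods. The same bound holds for the damped Newton method of [26] on (1.1).

2. **The rate of the damped method** (Theorems 5.1 and 5.2). Let (1.2) have a solution, and let $R$ be the norm of $(z^*,w^*)$. From any negative starting point, the Fischer–Burmeister Newton method with a Goldstein line search is well defined, with no regularization and no gradient steps. It reaches residual $\varepsilon$ in $40R/\varepsilon$ iterations plus a logarithmic term proportional to $N$. A $2\times2$ example needs $\Omega(R/\varepsilon)$ iterations under every monotone line search with step sizes at most one.

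3. **A faster method** (Theorem 6.1). If each Newton step aims at a multiple of the initial residual instead of at zero, the rate becomes $O(1/k^2)$. This holds for solvable monotone LCPs, and for every feasible problem (1.1) in which $A$ has full row rank and $B_e$ has full column rank. The iterates are bounded. For LCPs the rate matches our lower bound up to logarithmic factors (Corollary 6.1).

The hard instances use the folding construction of Klee and Minty [13] and Murty [15]. Confining the iterates to a thin neighborhood of a long path is also the plan of the interior-point lower bound in [1]. What is new here is that a level set of the residual forms such a neighborhood, and that the linearized equation cannot cut its corners. The upper bounds rest on a potential function particular to $\psi$.

Section 2 sets up the equation and collects identities for $\psi$. Section 3 constructs the hard instances, and section 4 proves the lower bounds. The two Newton methods are analyzed in sections 5 and 6. Section 7 lists what remains open.

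### 1.1 Notation and Terminology

Unmarked norms are Euclidean, $\mathbf 1$ is the vector of ones, and semicolons stack vectors. Inequalities and NCP functions act on vectors componentwise. The notation $g\asymp h$ means $g=O(h)$ and $h=O(g)$.

We write $\partial$ for Clarke's generalized Jacobian [5]. A locally Lipschitz map $\Phi$ is *strongly semismooth* at $u$ if it is directionally differentiable there and
$$\Phi(u+\Delta)-\Phi(u)-W\Delta=O(\|\Delta\|^2)\quad\text{for }W\in\partial\Phi(u+\Delta),\ \Delta\to0 .$$
It is *BD-regular* at $u$ if every limit of Jacobians $\Phi'(u^k)$ with $u^k\to u$ is nonsingular.

A dot denotes the derivative along the current search direction. A superscript $+$ denotes the value at the next iterate.

## 2 Reformulation

We treat (1.1) and (1.2) in one format. Let $\xi=(\xi_0;y;z)$ with $y=(y_1;\dots;y_m)$, and partition an affine map accordingly:
$$M\xi+f=(F_0;F_y;w).$$
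For $u=(\xi;\lambda)$ with $\lambda\in\Re^m$, put $\Lambda y=(\lambda_1y_1;\dots;\lambda_my_m)$ and

$$\Phi(u)=\begin{pmatrix}F_0\\ F_y+\Lambda y\\ \psi(z,w)\\ \psi(\lambda_i,1-\|y_i\|^2),\ i=1,\dots,m\end{pmatrix}. \tag{2.1}$$

For the upper bounds we assume:

**(A1)** $M$ is positive semidefinite and $\Phi$ has a zero $u^*$;

**(A2)** the columns of $M$ that belong to $\xi_0$ are linearly independent.

Problem (1.2) is the case in which $\xi_0$ and $y$ are absent, and then (A2) is void. For (1.1), take $\xi_0=(x;g)$, $z=h$ and
$$F_0=(-Ay-B_eg-Bh;\ B_e^Tx-b_e),\qquad F_y=A^Tx-a,\qquad w=B^Tx-b .$$
Up to the order and the signs of its blocks, (2.1) is then the equation of [26], whose zeros are the primal-dual solutions of (1.1). Here $M$ is skew-symmetric. Both assumptions hold if (1.1) is feasible, $A$ has full row rank and $B_e$ has full column rank.

We shall use Tseng's inequality [22]
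$$|\psi(p,q)|\ge(2-\sqrt2)\,|\min(p,q)| \tag{2.2}$$
and the following identities.

**Lemma 2.1** *Let $(p,q)\ne0$, $\rho=\sqrt{p^2+q^2}$ and $\psi=\psi(p,q)$.*

*(i) We have $p+\psi\ge0$, $q+\psi\ge0$, $|\psi|\le(1+\sqrt2)\rho$, and*
$$pq=\tfrac12\psi^2-\psi\rho,\qquad (p+\psi)(q+\psi)=\tfrac12\psi^2 .$$

*(ii) If $\psi(p^*,q^*)=0$ and $\rho^*=p^*+q^*$, then*
$$(p-p^*)(q-q^*)\le\tfrac12\psi^2-\psi(\rho-\rho^*).$$

*(iii) For a direction $(\dot p,\dot q)$ let $\dot\rho=(p\dot p+q\dot q)/\rho$, $\omega=(p\dot q-q\dot p)/\rho$ and $\dot\psi=\dot\rho-\dot p-\dot q$. Then*
$$2\dot p\dot q=\dot\psi^2-2\dot\psi\dot\rho-\omega^2,\qquad \psi\dot\rho=\rho\dot\psi+(p-q)\omega .$$

*(iv) Let $\rho^+,\psi^+$ be the values at $(p+\alpha\dot p,q+\alpha\dot q)$, and let $E=\rho^+-\rho-\alpha\dot\rho$. Then*
$$E\ge0,\qquad \psi^+=\psi+\alpha\dot\psi+E,\qquad E\,(\rho^++\rho+\alpha\dot\rho)=\alpha^2\omega^2 .$$
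*In particular, $E\rho^+\le\alpha^2\omega^2$ if $\rho+\alpha\dot\rho\ge0$, and $E>\rho^+$ otherwise.*

**Proof.** We have $p+\psi=\rho-q$, $q+\psi=\rho-p$ and $|p+q|\le\sqrt2\rho$. Squaring $p+q=\rho-\psi$ gives the rest of (i). Part (ii) follows from (i), because $p^*q^*=0$, $-p\le\psi$ and $-q\le\psi$.

The numbers $\dot\rho$ and $\omega$ are the radial and tangential components of the direction:
$$\dot p=(p\dot\rho-q\omega)/\rho,\qquad \dot q=(q\dot\rho+p\omega)/\rho. \tag{2.3}$$
Hence $\dot p^2+\dot q^2=\dot\rho^2+\omega^2$. Subtracting this from $(\dot p+\dot q)^2=(\dot\rho-\dot\psi)^2$ gives the first identity in (iii). Adding the two equations in (2.3) gives the second. Finally, $(\rho^+)^2=(\rho+\alpha\dot\rho)^2+\alpha^2\omega^2$, which gives (iv). ∎

## 3 A Family of Hard Instances

The family depends on integers $n\ge4$ and $\Gamma\ge1$ and on a number $D>0$. Put
$$T=16^{-n},\qquad\delta=T/\Gamma,\qquad\eta=n^2T .$$
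Let $K$ be the least integer with $3\cdot2^{K-1-n}\ge10n^3\Gamma$, and let $H_i=3\cdot2^{K-1-i}\delta$ for $0\le i\le n$. Thus $K=O(n+\log\Gamma)$, $H_{i-1}=2H_i$ and $H_n\ge10n\eta$.

The variables are $x_{-K},\dots,x_n$. Define slacks $s=Lx-b$ by
$$\begin{aligned}
s_{-K}&=x_{-K}-\delta,\\
s_i&=x_i-2x_{i-1}, && -K<i\le0,\\
s_i&=x_i-x_0+2\sum_{j=1}^{i-1}x_j+H_i, && 1\le i\le n .
\end{aligned}$$
The matrix $L$ is unit lower triangular, with entries in $\{0,\pm1,\pm2\}$. The costs are $c_i=D$ for $i\le0$ and $c_i=(n-i+1)2^{n-i}D$ for $i\ge1$. We consider the two problems

$$\min\ c^Tx\quad\text{s.t.}\quad Lx\ge b,\ x\ge0, \tag{3.1}$$

$$\min\ \sum_i|c_ix_i|\quad\text{s.t.}\quad Lx\ge b. \tag{3.2}$$

At the origin only the first constraint is violated, and only by $\delta$. To repair it, $x_0$ must travel to $2^K\delta$. The last $n$ constraints fold this journey $n$ times.

**Lemma 3.1** *Problems (3.1) and (3.2) have the same unique solution $x^*$. It satisfies $x^*>0$, $Lx^*=b$ and $x_0^*=2H_0/3$, and its multiplier vector $h^*=L^{-T}c$ is positive.*

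**Proof.** The solution of $Lx=b$ is $x_i^*=2^{K+i}\delta$ for $i\le0$ and $x_i^*=H_i/3$ for $i\ge1$.

For $0\le i\le n$ let $\Sigma_i=\sum_{j>i}h_j^*$, and put $c_{n+1}=0$. The equation $L^Th^*=c$ gives $h_i^*=c_i-2\Sigma_i$ for $i\ge1$, and $\Sigma_i=c_{i+1}-\Sigma_{i+1}$ for $i<n$. By backward induction, $h_i^*\ge c_i-2c_{i+1}>0$ for $i\ge1$. Further, $h_0^*=D+\Sigma_0$, and $h_i^*=D+2h_{i+1}^*$ for $i<0$. So $h^*>0$.

If $Lx\ge b$, then $\sum_i|c_ix_i|\ge c^Tx=c^Tx^*+s^Th^*$. This exceeds $c^Tx^*$ unless $s=0$. ∎

The next lemma shows that each fold always has one large dual quantity.

**Lemma 3.2** *Let $r=c-L^Th$, and suppose that $h_j,r_j\ge-D/(4n)$ for $1\le j\le n$. Then, for $1\le i\le n$,*
$$|h_i|,|r_i|\le2c_i,\qquad \max\{h_i,r_i\}\ge\max\{D/4,\ c_i/(4n)\}.$$

**Proof.** Let $\Sigma_i=\sum_{j>i}h_j$, so that $h_i+r_i=c_i-2\Sigma_i$. We have $\Sigma_n=0$, and $\Sigma_i=c_{i+1}-r_{i+1}-\Sigma_{i+1}$ for $i<n$. Hence $-D/4\le\Sigma_i\le c_{i+1}+D/4$. Since $c_i-2c_{i+1}=2^{n-i}D$,
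$$2^{n-i}D/2\le h_i+r_i\le c_i+D/2 .$$
Both claims follow, because $D\le c_i\le n2^{n-i}D$. ∎

Call two points $x,x'$, with slacks $s,s'$, *adjacent* if the following holds for every $i\in\{1,\dots,n\}$:

- the numbers $x_i,x_i',s_i,s_i'$ are all at least $-\eta$;
- either $|x_i|,|x_i'|\le\eta$ or $|s_i|,|s_i'|\le\eta$.

Let $\pi(x)$ be the projection of $x_0$ onto $[0,H_0]$.

**Lemma 3.3** *(i) If $x$ and $x'$ are adjacent, then $|\pi(x)-\pi(x')|\le2H_n$.*

*(ii) Suppose that $x_0^0\le T$ and $|\pi(x^{k+1})-\pi(x^k)|\le2H_n$ for all $k$. Then, for $k\le2^{n-3}$, we have $x_0^k<x_0^*/2$, and $s_i^k<-\delta/4$ for some $i$.*

**Proof.** (i) Any two points of the segment $[x,x']$ are adjacent. So we may assume that $x_0,x_0'\in[0,H_0]$. Put $t_0=x_0$ and $t_i=t_{i-1}-2x_i$. Then $s_i=x_i-t_{i-1}+H_i$, and
$$t_i=t_{i-1}-2x_i=H_{i-1}-t_{i-1}-2s_i=H_i-x_i-s_i. \tag{3.3}$$
The last expression gives $t_i\le H_i+2\eta$. The first two then give $t_i\ge\min\{t_{i-1},-2\eta\}-2\eta$, so $t_n\ge-2(n+1)\eta$. The same bounds hold for the numbers $t_i'$ defined by $x'$.

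By adjacency, one of the first two expressions in (3.3) shows that $|t_{i-1}-t_{i-1}'|\le|t_i-t_i'|+4\eta$. Therefore
$$|x_0-x_0'|\le|t_n-t_n'|+4n\eta\le H_n+(6n+4)\eta\le2H_n .$$

(ii) We have $\pi(x^k)\le(2k+1)H_n<2^nH_n/3=H_0/3=x_0^*/2$. Suppose that $s_i^k\ge-\delta/4$ for all $i\le0$. Then $x_{-K}^k-\delta/4\ge\delta/2$, and $x_i^k-\delta/4\ge2(x_{i-1}^k-\delta/4)$ for $-K<i\le0$. This gives $x_0^k\ge2^{K-1}\delta=H_0/3$, a contradiction. ∎

## 4 Exponential Lower Bounds

We call a finite or infinite sequence $\{u^k\}$ a *Newton-type sequence with tolerance $T$* for $\Phi$ if, for every $k$,
$$\|\Phi(u^k)\|_\infty\le T,\qquad \|\Phi(u^k)+W_k(u^{k+1}-u^k)\|_\infty\le T\ \text{ for some }W_k\in\partial\Phi(u^k). \tag{4.1}$$
Nothing is assumed about how the steps are computed.

Damped Newton, inexact Newton, Levenberg–Marquardt and trust-region steps $\Delta$ all satisfy $\|\Phi+W\Delta\|\le\|\Phi\|$. The usual monotone and nonmonotone acceptance rules keep $\|\Phi(u^k)\|\le\|\Phi(u^0)\|$. Such methods therefore satisfy (4.1) whenever $T\ge\|\Phi(u^0)\|$.

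A locally Lipschitz NCP function $\varphi$ is called *regular* if

**(R1)** $|\varphi(p,q)|\ge c_\varphi\min\{1,|\min(p,q)|\}$ on $\Re^2$, for some $c_\varphi>0$;

**(R2)** $\varphi$ is strongly semismooth at $(0,0)$;

**(R3)** $0\notin\partial\varphi(0,0)$.

The minimum function, $\psi$, the Kanzow–Kleinmichel functions [12] and the penalized Fischer–Burmeister function [4] are regular.

**Lemma 4.1** *Let $\varphi$ be regular. There is a constant $C$ such that, whenever $0<p\le1/C$, $|q|\le p/C$ and $(\varphi_p,\varphi_q)\in\partial\varphi(p,q)$,*
$$|\varphi_p|\le C\,(|q|/p+p),\qquad|\varphi_q|\ge1/C .$$
*The same holds with the two arguments exchanged.*

**Proof.** Since $\varphi(p,0)=0$ and $\varphi$ is Lipschitz near the origin, $\varphi(p,q)=O(|q|)$ and $\varphi_q=O(1)$. By (R2), $p\varphi_p+q\varphi_q=\varphi(p,q)+O(p^2)$. Hence $\varphi_p=O(|q|/p+p)$.

By (R3) and the upper semicontinuity of $\partial\varphi$, the vector $(\varphi_p,\varphi_q)$ is bounded away from zero near the origin. So $\varphi_q$ is bounded away from zero when $p$ and $|q|/p$ are small. ∎

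Write (3.1) as an LCP with $z=(x;h)$ and $w=(r;s)$, where $r=c-L^Th$. Let $\Phi_\varphi(z)=\varphi(z,w)$. The only nonzero component of $\Phi_\varphi(0)$ is $\varphi(0,-\delta)$.

**Theorem 4.1** *Let $\varphi$ be regular. There is $n_0$, depending only on $\varphi$, such that the following holds for $n\ge n_0$, $\Gamma\ge1$ and $D=n^2T$. Let $\{z^k\}$ be a Newton-type sequence with tolerance $T$ for $\Phi_\varphi$, with $\|z^0\|_\infty\le T$. Then, for all $k\le2^{n-3}$, we have $x_0^k<x_0^*/2$, and $x^k$ violates a constraint by more than $\delta/4$.*

**Proof.** By Lemma 3.3 it is enough to show that $x^k$ and $x^{k+1}$ are adjacent. All constants below depend only on $\varphi$, and $n$ is large.

By (R1), at every iterate
$$|\min(x_i,r_i)|,\ |\min(h_i,s_i)|\le T/c_\varphi\le D/(4n)\le\eta .$$
So the first condition of adjacency holds, and Lemma 3.2 applies at both iterates.

Fix $i\in\{1,\dots,n\}$. Suppose that $h_i\ge\max\{D/4,c_i/(4n)\}$ at $z^k$. Then $|s_i|\le T/c_\varphi$, so $|s_i|/h_i=O(n^{-2})$. Also $h_i\le2c_i$ and
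$$c_i^2\le n^64^nT^2\le T .$$
Hence Lemma 4.1 applies at $(h_i,s_i)$.

By the chain rule and (4.1), some $(\varphi_p,\varphi_q)\in\partial\varphi(h_i,s_i)$ satisfies
$$|\varphi_p\,(h_i^+-h_i)+\varphi_q\,(s_i^+-s_i)|\le2T .$$
Here $|h_i^+-h_i|\le4c_i$, $\varphi_p=O(nT/c_i+c_i)$ and $|\varphi_q|\ge1/C$. It follows that
$$|s_i^+-s_i|=O(nT+c_i^2)=O(nT).$$
Thus $|s_i|,|s_i^+|\le\eta$.

Otherwise $r_i\ge\max\{D/4,c_i/(4n)\}$ at $z^k$. The same argument for the pair $(x_i,r_i)$ gives $|x_i|,|x_i^+|\le\eta$. ∎

**Corollary 4.1** *Let $\varphi$ be regular. There is $c'>0$ such that, for all large $n$, some linear program has these properties.*

- *It has $O(n)$ variables and constraints, matrix entries in $\{0,\pm1,\pm2\}$, and other entries of $O(n)$ bits.*
- *Its solution is unique and nondegenerate.*
- *Every Newton-type sequence with $z^0=0$ and tolerance $2^n\|\Phi_\varphi(0)\|$ satisfies $\|\Phi_\varphi(z^k)\|\ge c'\|\Phi_\varphi(0)\|$ for all $k\le2^{n-3}$.*

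**Proof.** Take $\Gamma=4^n$. Since $\|\Phi_\varphi(0)\|=O(\delta)$, the stated tolerance is at most $T$ for large $n$. By Theorem 4.1 and (R1), the residual stays above $c_\varphi\delta/4$. ∎

We now turn to (1.1). Problem (3.2) has this form, with $d=1$, $a=0$, $A=\operatorname{diag}(c)$, $B=L^T$ and no equality constraints. By Lemma 3.1 it satisfies strict complementarity and all the nondegeneracy assumptions of [26]. Let $\Phi$ be its equation (2.1), and let $\Theta=\frac12\|\Phi\|^2$. Note that $\|\Phi(0)\|=2\delta$.

**Theorem 4.2** *Let $n$ be large, $\Gamma=4^n$ and $D=1$. Let $u^0=0$ and $\|\Phi(u^k)\|_\infty\le T$ for all $k$. Suppose that each step either satisfies (4.1) or equals $-\alpha\nabla\Theta(u^k)$ with $\alpha\in[0,1]$. Then*
$$\|\Phi(u^k)\|>\tfrac18\|\Phi(0)\|\qquad\text{for all }k\le2^{n-3}.$$
*In particular, this holds for the generalized damped Newton method of [26], for every choice of its parameters.*

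**Proof.** Consider any iterate and any $i\in\{1,\dots,n\}$. By Lemma 2.1(i), the numbers $h_i$, $s_i$, $\lambda_i$ and $1-y_i^2$ are at least $-T$. The smooth equations give
$$|c_iy_i+(L^Th)_i|\le T,\qquad|c_ix_i+\lambda_iy_i|\le T. \tag{4.2}$$
Recall that $1\le c_i\le n2^n$. Since $(L^Th)_i\ge-2nT$, we have $y_i\le1/2$. Also $|r_i-c_i(1+y_i)|\le T$, so $r_i\ge-2c_iT\ge-1/(4n)$. Hence Lemma 3.2 applies.

Next, $x_i\ge-5T$. If $\lambda_i\le2T$, this follows from (4.2). If $\lambda_i>2T$, then (2.2) gives $|1-y_i^2|\le2T$. In that case $y_i<0$, and (4.2) applies again.

Now take a step that satisfies (4.1). For $p>0$ and $|q|\le p/2$ we have
$$|\partial\psi/\partial p|\le|q|/p,\qquad|\partial\psi/\partial q|\ge1/2, \tag{4.3}$$
and $\psi$ is symmetric. If $h_i\ge c_i/(4n)$, then (4.3) gives $|s_i|,|s_i^+|=O(nT)$, as in the proof of Theorem 4.1.

Otherwise $r_i\ge c_i/(4n)$. Then $1+y_i\ge1/(8n)$, so $1-y_i^2\ge1/(16n)$ and $|\lambda_i|\le2T$. The linearized change of $1-y_i^2$ is $-2y_i(y_i^+-y_i)=O(1)$. By (4.1) and (4.3), $\lambda_i^+=O(nT)$. By (4.2), $|x_i|,|x_i^+|=O(nT)$.

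Thus $x^k$ and $x^{k+1}$ are adjacent, and the step changes $\pi$ by at most $2H_n$.

A gradient step changes $x_0$ by at most
$$|\partial\Theta/\partial x_0|\le T+2(n+1)T\le2H_n .$$
So Lemma 3.3(ii) applies, and some $i$ has $\psi(h_i,s_i)\ge-s_i>\delta/4$.

The method of [26] decreases $\Theta$ and takes only Newton steps and gradient steps, with step sizes at most one. ∎

**Remark 1.** If $\varphi$ is positively homogeneous, as $\psi$ and $\min$ are, we may divide $b$, $c$ and the iterates in Theorem 4.1 by $\delta$. The data are then integers. With $\Gamma=8^n$, the theorem covers every starting point with $\|z^0\|_\infty\le2^n$, at tolerance $2^n\|\Phi_\varphi(z^0)\|$. It also covers the gradient steps of the monotone method in [7], since $\|W_k\|=O(n)$.

**Remark 2.** If (R3) fails, then $\partial\varphi(0,0)$ produces a zero row at any solution that lacks strict complementarity. So (R2) and (R3) are what the local theory of [19] asks of $\varphi$ at such a solution. The product $pq$ has zero gradient at the origin. Damped Newton steps for it are the primal-dual affine scaling steps, which are polynomial from a centered interior point [14].

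## 5 The Damped Newton Method

In this section $\Phi(z)=\psi(z,Mz+f)$. The method works in the region $\Phi>0$, which contains every $z<0$.

**Algorithm 5.1**

**Step 0.** Choose $z^0$ with $\Phi(z^0)>0$. Set $k=0$.

**Step 1.** If $\Phi(z^k)=0$, stop. Otherwise solve $\Phi(z^k)+\Phi'(z^k)\Delta^k=0$.

**Step 2.** Find $\alpha_k\in(0,1]$ that satisfies the Goldstein conditions
$$\left(1-\tfrac32\alpha_k\right)\|\Phi(z^k)\|^2\le\|\Phi(z^k+\alpha_k\Delta^k)\|^2\le(1-\alpha_k)\|\Phi(z^k)\|^2. \tag{5.1}$$

**Step 3.** Set $z^{k+1}=z^k+\alpha_k\Delta^k$, increase $k$ by one, and return to Step 1.

**Theorem 5.1** *Let the monotone LCP (1.2) have a solution $z^*$. Put $R=\|z^*+w^*\|$, $e_k=\|\Phi(z^k)\|$ and $\mu=\min_j\Phi_j(z^0)$.*

*(i) Algorithm 5.1 is well defined. If $e_k>\varepsilon$, then*
$$k\le\frac{40R}{\varepsilon}+20+(2N+88)\ln\frac{e_0^2}{\varepsilon\mu}.$$

*(ii) Suppose that $\Phi$ is BD-regular at $z^*$, and that each $\alpha_k$ gives equality on the right of (5.1). Then the algorithm stops at $z^*$ or converges to it Q-quadratically.*

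**Proof.** We apply Lemma 2.1 to the pairs $(z_j,w_j)$, and collect its quantities in vectors $\psi,\rho,\omega,E$. Let $e=\|\psi\|$.

Suppose that $\psi>0$. Monotonicity gives $\dot z^T\dot w\ge0$ for every direction. By Lemma 2.1(iii),
$$\|\omega\|^2\le\|\dot\psi\|^2-2\dot\psi^T\dot\rho .$$
If $\dot\psi=0$, this gives $\omega=0$, then $\dot\rho=0$, and so $\dot z=0$. Hence $\Phi'$ is nonsingular. For the Newton direction $\dot\psi=-\psi$, so
$$2\psi^T\dot\rho\ge\|\omega\|^2-e^2,\qquad\psi^+=(1-\alpha)\psi+E,\qquad E\ge0. \tag{5.2}$$

The function $\alpha\mapsto\|\Phi(z+\alpha\Delta)\|^2$ has slope $-2e^2$ at $0$ and is nonnegative at $1$. It therefore equals $(1-\alpha)e^2$ for some $\alpha\in(0,1]$, and this $\alpha$ satisfies (5.1). If $\alpha_k=1$, the next point is a solution. Otherwise $\psi^+>0$ by (5.2). So the algorithm is well defined.

(i) Let $e_k>\varepsilon$ and $\ell=\ln(e_0/\varepsilon)$. By (5.1), the first $k$ step sizes sum to at most $2\ell$. We divide these steps into three classes.

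*Long steps* have $\alpha\ge1/24$. There are at most $48\ell$ of them.

*Turning steps* have $\rho_j+\alpha\dot\rho_j<0$ for some $j$. By (5.1) and (5.2), no ratio $\psi_j/e^2$ ever decreases. At a turning index,
$$E_j>\rho_j^+\ge(\sqrt2-1)\psi_j^+ ,$$
so $(1-\alpha)\psi_j<(2-\sqrt2)\psi_j^+$. The ratio therefore grows by a factor greater than $1.7$. Each ratio starts at $\mu/e_0^2$ or above, and stays below $1/\varepsilon$. Hence there are at most $2N\ln(e_0^2/(\varepsilon\mu))$ turning steps.

*Short steps* are the remaining ones. We count them with the potential
$$V=\psi^T\rho/e^2\ge0 .$$
Summing Lemma 2.1(ii) and using monotonicity gives $\psi^T\rho\le\frac12e^2+Re$. Thus $V\le\frac12+R/\varepsilon$. In every step, by (5.1) and (5.2),
$$V^+\ge\frac{\psi^T\rho^+}{e^2}\ge V+\frac{\alpha\,\psi^T\dot\rho}{e^2}\ge V+\frac{\alpha\|\omega\|^2}{2e^2}-\frac\alpha2. \tag{5.3}$$

In a short step, Lemma 2.1 gives $E_j\psi_j^+\le(1+\sqrt2)\alpha^2\omega_j^2$ for all $j$. With the left inequality of (5.1),
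$$\left(\tfrac12\alpha-\alpha^2\right)e^2\le\|\psi^+\|^2-(1-\alpha)^2e^2\le2E^T\psi^+\le5\alpha^2\|\omega\|^2 .$$
Substituting in (5.3) gives $V^+-V\ge\frac1{20}-\frac35\alpha\ge\frac1{40}$. Any other step lowers $V$ by at most $\alpha/2$. So there are at most $40(\frac12+R/\varepsilon+\ell)$ short steps.

Adding the three counts, and using $\mu\le e_0$, proves (i).

(ii) The solution set is convex and a BD-regular solution is isolated, so $z^*$ is unique. For an LCP, the distance to the solution set is $O(\|\min(z,w)\|)$ whenever this residual is small [21]. By (i) and (2.2), $z^k\to z^*$ and $\|z^k-z^*\|\asymp e_k$.

Strong semismoothness and BD-regularity give $\|\Phi(z^k+\Delta^k)\|\le Ce_k^2$ for large $k$ [17]. Each $\Phi_j$ is convex, and $\Phi(z^{k+1})\ge0$. Hence
$$\sqrt{1-\alpha_k}\;e_k=e_{k+1}\le(1-\alpha_k)e_k+\alpha_kCe_k^2 .$$
This yields $\sqrt{1-\alpha_k}\le2Ce_k$, that is, $e_{k+1}\le2Ce_k^2$. ∎

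The term $R/\varepsilon$ cannot be improved, even for a linear program in one variable.

**Theorem 5.2** *There is $c'>0$ such that the following holds for all large $S$. Let*
$$M=\begin{pmatrix}0&-S\\S&0\end{pmatrix},\qquad f=\begin{pmatrix}S\\S-1\end{pmatrix},\qquad z^0=-\mathbf 1,$$
*so that $z^*=0$ and $R\le\sqrt2S$. Take Newton steps with any step sizes in $(0,1]$ for which $\|\Phi(z^k)\|$ does not increase. Then $\|\Phi(z^k)\|>1$ for all $k\le c'S$.*

**Proof.** Let $U=\{z:|z_2+1|\le\frac12,\ |w_2+1|\le\frac12\}$. At $z^0$ we have $z_2=w_2=-1$. On $U$,
$$z_1=-1+O(1/S),\qquad w_1\asymp S,\qquad\psi_1=1+O(1/S),\qquad1<\psi_2<6 .$$

At a point of $U$ the Newton equations are
$$P_1\dot z_1-Q_1S\dot z_2=\psi_1,\qquad P_2\dot z_2+Q_2S\dot z_1=\psi_2,$$
where $P_j=1-z_j/\rho_j$ and $Q_j=1-w_j/\rho_j$. Here $P_1=1+O(1/S)$, $0<Q_1=O(S^{-2})$ and $P_2,Q_2\in[1,2]$. Eliminating $\dot z_2$ gives
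$$(P_1+Q_1S^2Q_2/P_2)\,\dot z_1=\psi_1+Q_1S\psi_2/P_2 .$$
So $\dot z_1$ is positive and of order one. Hence $\dot w_2=S\dot z_1$ and $-\dot z_2$ are positive and of order $S$. Since $z_2,w_2\le-\frac12$, it follows that $|\omega_2|\asymp S$.

By Lemma 2.1(iv),
$$E_2\ge\frac{\alpha^2\omega_2^2}{2\rho_2^+}=\Omega\!\left(\frac{\alpha^2S^2}{1+\alpha S}\right).$$
By (5.2) and $\|\psi^+\|\le\|\psi\|$,
$$E_2^2+2(1-\alpha)\psi_2E_2\le2\alpha\|\psi\|^2=O(\alpha).$$

If $\alpha S\ge1$, the first term gives $\alpha S^2=O(1)$, which is impossible for large $S$. So $\alpha S<1$, and the second term gives $\alpha=O(S^{-2})$. Each step therefore moves $(z_2,w_2)$ by $O(1/S)$, and the iterates stay in $U$ for $\Omega(S)$ steps. ∎

Multiplying $f$ and $z^0$ by $\varepsilon$ gives the lower bound $\Omega(R/\varepsilon)$ at any accuracy $\varepsilon$.

## 6 The Newton Method with Moving Targets

We return to the general equation (2.1). For it, descent on $\Theta=\frac12\|\Phi\|^2$ can fail altogether.

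**Remark 3.** Take (1.1) without constraints and with positive optimal value. At a point with $y=0$ and $\lambda=0$, the Newton system contains the unsolvable equation $A^T(x+\Delta x)=a$. The gradient of $\Theta$ is $(A(A^Tx-a);0;0)$. So the damped method of [26], started at the origin, never leaves this subspace. The least-squares solution, with $y=0$ and $\lambda=0$, is a stationary point of $\Theta$ that is not a zero of $\Phi$.

The next method uses no merit function. Index all pairs in (2.1) as $(p_j,q_j)$. The *linear pairs* $(z_j,w_j)$ get the weight $\gamma_j=1$, and the *ball pairs* $(\lambda_i,1-\|y_i\|^2)$ get the weight $\gamma_j=\frac12$. Put
$$\chi=(\xi_0;y),\qquad G=(F_0;F_y+\Lambda y).$$
At a point with $\lambda>0$ and no zero pair, measure a direction $\Delta$ by
$$\mathcal N(\Delta)^2=\sum_j\gamma_j\omega_j^2+2\sum_i\lambda_i\|\dot y_i\|^2 ,$$
with $\omega_j$ as in Lemma 2.1. Let $\beta>0$ be a sufficiently small absolute constant.

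**Algorithm 6.1**

**Step 0.** Choose $u^0$ with $y^0=0$, $\lambda^0>0$ and $z^0<0$. Put $v=\Phi(u^0)$, with block $v_G=G(u^0)$ and pair entries $v_j$. Let $\mu=\min_j|v_j|$, $\tau_0=1$ and $k=0$.

**Step 1.** For $\theta\in[0,\beta\tau_k]$, let $\Delta(\theta)$ solve
$$\Phi(u^k)+\Phi'(u^k)\Delta=(\tau_k-\theta)v .$$

**Step 2.** Let $\theta_k$ be the largest such $\theta$ with $\mathcal N(\Delta(\theta))\le\beta\tau_k\mu$.

**Step 3.** Set $u^{k+1}=u^k+\Delta(\theta_k)$ and $\tau_{k+1}=\tau_k-\theta_k$. Increase $k$ by one and return to Step 1.

Since $\Delta(\theta)$ is affine in $\theta$, an iteration needs one matrix factorization and one scalar quadratic equation. Note that $v_j>0$ for linear pairs, and $-1<v_j<0$ for ball pairs.

At an iterate put $\sigma=\tau\mu$, and define errors $E_j$ and $\zeta$ by
$$\psi_j=\tau v_j+E_j,\qquad G=\tau v_G+(0;\zeta).$$
The block $F_0$ has no error because it is affine. The potential function is
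$$P(u)=\sum_j\gamma_jv_j\rho_j-v_G^T\chi .$$

**Lemma 6.1** *Assume (A1) and (A2). There are absolute constants $C_1\ge1$ and $\beta\le1/C_1$ for which Algorithm 6.1 is well defined and every iterate satisfies*
$$E_j\ge0,\qquad\sum_jE_j(\rho_j+\sigma)\le C_1\beta^2\sigma^2,\qquad\sum_i\frac{\|\zeta_i\|^2}{\lambda_i}\le C_1\beta^4\sigma^2. \tag{6.1}$$
*Moreover, every step satisfies*
$$\theta\,\big(P^+-P+2\theta\|v\|^2\big)\ge\tfrac14\beta^2\sigma^2. \tag{6.2}$$

**Proof.** The errors vanish at $u^0$. Assume (6.1) at the current iterate. The constants in $O(\cdot)$ are absolute and do not depend on $C_1$, as long as $\beta$ is small and $C_1\beta\le1$.

By (6.1), $E_j\le\beta\sigma$. So $\psi_j=\tau v_j(1+O(\beta))$, $|\psi_j|\ge\sigma/2$ and $\rho_j\ge|\psi_j|/3$. For a ball pair $\psi_j<0$, and Lemma 2.1(i) gives $p_j,q_j\ge\sigma/2$.

*The step exists.* For any direction,
$$0\le\dot\xi^TM\dot\xi=\dot\chi^T\dot G-\sum_i\lambda_i\|\dot y_i\|^2+\sum_j\gamma_j\dot p_j\dot q_j .$$
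By Lemma 2.1(iii), this is
$$\mathcal N^2\le\sum_j\gamma_j(\dot\psi_j^2-2\dot\psi_j\dot\rho_j)+2\dot\chi^T\dot G. \tag{6.3}$$

If $\Phi'\Delta=0$, then $\omega=0$ and $\dot y=0$. Lemma 2.1(iii) gives $\dot\rho=0$, so $\dot z=\dot w=0$ and $\dot\lambda=0$. Then $M\dot\xi=0$, and (A2) gives $\Delta=0$. Hence $\Phi'$ is nonsingular.

For $\Delta(\theta)$ we have $\dot\psi_j=-\theta v_j-E_j=O(\beta)\psi_j$ and $\dot G=-\theta v_G-(0;\zeta)$. By Lemma 2.1(iii),
$$|\dot\rho_j|=O(\beta+\mathcal N/\sigma)\,\rho_j. \tag{6.4}$$
Substituting in (6.3), and then using (6.1), (6.4) and the Cauchy–Schwarz inequality, we get
$$\begin{aligned}
\mathcal N^2&\le2\theta(\theta\|v\|^2+\dot P)+2\|E\|^2+2\sum_jE_j|\dot\rho_j|+2|\zeta^T\dot y|\\
&\le2\theta(\theta\|v\|^2+\dot P)+C_2(\beta^3\sigma^2+\beta^2\sigma\mathcal N),
\end{aligned} \tag{6.5}$$
where $C_2$ depends only on $C_1$. For $\theta=0$ and small $\beta$, this forces $\mathcal N<\beta\sigma$. So Step 2 yields some $\theta>0$, with either $\mathcal N=\beta\sigma$ or $\theta=\beta\tau$. Fix this $\theta$.

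*The new errors.* Let a tilde denote values at $(p_j+\dot p_j,q_j+\dot q_j)$. By (6.4) and Lemma 2.1(iv),
$$\tilde\rho_j=\rho_j(1+O(\beta)),\qquad\tilde\psi_j=\tau^+v_j+\tilde E_j,\qquad0\le\tilde E_j\le\omega_j^2/\tilde\rho_j .$$
For a linear pair these are the values at the next iterate.

For a ball pair, (2.3) gives $|\dot\lambda_i|=O(\beta)\lambda_i$, and
$$q_j^+=\tilde q_j-\|\dot y_i\|^2,\qquad\|\dot y_i\|^2\le\beta^2\sigma,\qquad\tilde q_j\ge-\tilde\psi_j\ge\sigma/2 .$$
So the second argument stays positive as it decreases from $\tilde q_j$ to $q_j^+$. On this segment $\rho=\rho_j(1+O(\beta))$, and
$$0\le-\partial\psi/\partial q=(\rho-q)/\rho\le p_j^+/\rho .$$
Hence $\rho_j^+\le\tilde\rho_j$ and
$$0\le E_j^+=O\big((\omega_j^2+\lambda_i\|\dot y_i\|^2)/\rho_j\big).$$

Also $\zeta_i^+=\dot\lambda_i\dot y_i$. Therefore
$$\sum_jE_j^+(\rho_j^++\sigma^+)=O(\mathcal N^2),\qquad\sum_i\|\zeta_i^+\|^2/\lambda_i^+=O(\beta^2\mathcal N^2).$$
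Since $\mathcal N\le\beta\sigma\le2\beta\sigma^+$, this proves (6.1) at the next iterate, for a large enough absolute constant $C_1$.

*The potential.* For a linear pair, $v_j>0$ and $\rho_j^+\ge\rho_j+\dot\rho_j$. For a ball pair, $v_j<0$ and $\rho_j^+\le\rho_j+\dot\rho_j+\tilde E_j$, where $|v_j|\tilde E_j=O(\omega_j^2/\tau)$. As $\theta\le\beta\tau$, we obtain
$$\theta\dot P\le\theta(P^+-P)+O(\beta^3\sigma^2).$$
For small $\beta$, (6.5) now gives
$$\mathcal N^2\le2\theta(\theta\|v\|^2+P^+-P)+\tfrac12\beta^2\sigma^2 .$$
In both cases of Step 2 we have $\mathcal N^2+2\theta^2\|v\|^2\ge\beta^2\sigma^2$. This proves (6.2). ∎

Let $\operatorname{res}(u)$ be the maximum norm of $\Phi(u)$, after the $i$th block of $F_y+\Lambda y$ has been divided by $\sqrt{1+\lambda_i}$. For an LCP it is just $\|\Phi\|_\infty$.

**Theorem 6.1** *Assume (A1) and (A2), and let $\{u^k\}$ be generated by Algorithm 6.1. Put*
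$$\kappa=\|v\|_\infty/\mu,\qquad R_1=\|v\|_1+\|\rho^0\|_1+\|\rho^*\|_1+\|\chi^0-\chi^*\|_1 .$$

*(i) There is an absolute constant $C$ such that $\operatorname{res}(u^k)\le C\kappa^2R_1/k^2$ for all $k\ge1$.*

*(ii) The sequence $\{u^k\}$ is bounded. Consequently $\|\Phi(u^k)\|=O(1/k^2)$, and every accumulation point is a zero of $\Phi$.*

**Proof.** We use twice the identity
$$(y-\bar y)^T(\lambda y-\bar\lambda\bar y)=\tfrac12(\lambda+\bar\lambda)\|y-\bar y\|^2+\tfrac12(\lambda-\bar\lambda)(\|y\|^2-\|\bar y\|^2), \tag{6.6}$$
valid for vectors $y,\bar y$ and scalars $\lambda,\bar\lambda$.

(i) From $(\xi-\xi^*)^TM(\xi-\xi^*)\ge0$ and (6.6),
$$0\le(\chi-\chi^*)^TG-\tfrac12\sum_i\lambda_i\|y_i-y_i^*\|^2+\sum_j\gamma_j(p_j-p_j^*)(q_j-q_j^*).$$
Apply Lemma 2.1(ii), and insert $\psi_j=\tau v_j+E_j$ and $G=\tau v_G+(0;\zeta)$. This gives
$$\tau\big(P(u)-P(u^*)\big)\le\tfrac12\sum_j\psi_j^2+\sum_jE_j\rho_j^*+\tfrac12\sum_i\|\zeta_i\|^2/\lambda_i .$$
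By (6.1), $P(u^k)\le P(u^*)+O(\|v\|^2+\mu\|\rho^*\|_1)$.

Put $\hat P_k=P(u^k)-2\tau_k\|v\|^2$. Then $\hat P_k-\hat P_0=O(\|v\|_\infty R_1)$, and (6.2) reads
$$\tfrac14\beta^2\mu^2\le\frac{\theta_k}{\tau_k^2}(\hat P_{k+1}-\hat P_k)\le\Big(\frac1{\tau_{k+1}}-\frac1{\tau_k}\Big)(\hat P_{k+1}-\hat P_k).$$
Take square roots, sum over the first $k$ steps, and apply the Cauchy–Schwarz inequality:
$$\tfrac12\beta\mu k\le\sqrt{(\hat P_k-\hat P_0)/\tau_k}\, .$$
Hence $\tau_k=O(\|v\|_\infty R_1/(\mu k)^2)$. Finally, (6.1) gives $\operatorname{res}(u^k)\le2\tau_k\|v\|_\infty$.

(ii) Constants may now depend on the problem and on $u^0$. As in the analysis of infeasible interior-point methods [25], we compare the iterate with $\bar\xi=\tau\xi^0+(1-\tau)\xi^*$.

The two points have the same $F_0$. Since $y^0=0$, the $i$th blocks of their values of $F_y$ differ by $\zeta_i-\lambda_iy_i+\lambda_i^*\bar y_i$. Write $q_i=1-\|y_i\|^2$ and $\bar q_i=1-\|\bar y_i\|^2$. Monotonicity, (6.6) and (6.1) give
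$$0\le O(\tau^2)+\tfrac12\sum_i(\lambda_i-\lambda_i^*)(q_i-\bar q_i)+(z-\bar z)^T(w-\bar w). \tag{6.7}$$

For a ball pair, $\bar q_i\ge\tau$ and $\lambda_i^*\bar q_i\le2\tau\lambda_i^*$. If $v_j$ is its entry of $v$, then Lemma 2.1(i) gives $\lambda_iq_i\le\tau|v_j|\lambda_i+O(\tau)$. So
$$(\lambda_i-\lambda_i^*)(q_i-\bar q_i)\le O(\tau)-\tau(1-|v_j|)\lambda_i .$$

For a linear pair, add $\psi_j$ to each of $z_j,w_j,\bar z_j,\bar w_j$, and call the results $Z,W,\bar Z,\bar W$. Then $Z,W\ge0$ and $ZW=O(\tau^2)$. Since $z_j^*w_j^*=0$, we have $\bar Z\bar W=O(\tau)$. Also $\bar Z\ge\tau(z_j^0+v_j)>0$ and $\bar W\ge\tau(w_j^0+v_j)>0$. So
$$(z_j-\bar z_j)(w_j-\bar w_j)\le O(\tau)-\tau\big[(w_j^0+v_j)Z+(z_j^0+v_j)W\big].$$

Insert these estimates in (6.7) and divide by $\tau$. It follows that $\lambda$, $z$ and $w$ are bounded. Since $\|y_i\|<1$, the vector $M\xi$ is bounded as well, and (A2) bounds $\xi_0$. The remaining claims follow from (i). ∎

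On an LCP, Algorithm 6.1 thus reaches $\|\Phi\|_\infty\le\varepsilon$ in $O(\kappa\sqrt{R_1/\varepsilon})$ iterations. It generates a Newton-type sequence with tolerance $2\|\Phi(z^0)\|_\infty$. No such sequence can do much better.

**Corollary 6.1** *Fix an integer $\Gamma_0\ge2$. There are monotone LCPs, starting points $z^0<0$ and accuracies $\varepsilon$, with $\kappa\le6$ and $R_1/\varepsilon\to\infty$, for which the following holds. Every Newton-type sequence from $z^0$ with tolerance $\Gamma_0\|\Phi(z^0)\|_\infty$ needs*
$$\Omega\Big(\sqrt{R_1/\varepsilon}\,\big/\log^3(R_1/\varepsilon)\Big)$$
*iterations to reach $\|\Phi\|_\infty\le\varepsilon$.*

**Proof.** Apply Theorem 4.1 with $\varphi=\psi$, $\Gamma=6\Gamma_0$, $z^0=-\delta\mathbf 1$ and $\varepsilon=\delta/4$. All components of $w^0$ are positive, except for $s_{-K}=-2\delta$. Hence all components of $\Phi(z^0)$ lie in $[\delta,6\delta]$, and more than $2^{n-3}$ iterations are needed.

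The formulas in the proof of Lemma 3.1 give
$$2^n\delta\le R_1=O(2^Kc_1)=O(n^64^n\delta),$$
and the claim follows. ∎

## 7 Conclusion

For every regular NCP function, semismooth Newton methods that control the residual as in (4.1) need exponentially many iterations on some linear programs, when started at the origin. For the Fischer–Burmeister equation of a solvable monotone LCP, the leading term of the worst-case count is $R/\varepsilon$ for the damped method. It is $\sqrt{R_1/\varepsilon}$, up to logarithmic factors, for the best Newton-type method from a starting point with bounded $\kappa$. The faster method also solves every feasible problem (1.1) with full-rank data, with bounded iterates, using the equation of [26].

The lower bounds concern one fixed equation. They do not cover methods that rescale or replace the equation as they run, such as augmented Lagrangian methods, or methods that let the residual grow without bound. We have not treated the smoothing methods of [18, 26]. It also remains open whether Theorem 5.1 holds with Armijo backtracking in place of (5.1), and whether the upper bounds extend to semidefinite programs.
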